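\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Entropy Balance of Annealed Langevin Diffusions:\\ Half a Time Derivative Is the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q_t$ be the density of a Langevin diffusion driven by the score of a moving target $p_t$. The forward-KL analysis of such diffusions rests on a formula for $\frac{\mathrm d}{\mathrm dt}\KL(q_t|p_t)$ which contains $\partial_t\log p_t$. We prove that the integrated formula holds when $\log p_t$ has only half a derivative in time. The estimates involve neither the dimension, nor the size of the score, nor a functional inequality. The threshold is exact: a concave modulus of continuity $\omega$ in time guarantees finite dissipation if and only if $\int_0^1\omega(r)^2r^{-2}\dd r<\infty$. Thus, as in Onsager's problem for the Euler equations, the balance law has a critical H\"older exponent, which here is $1/2$. Above the threshold, the entropy production is bounded independently of the annealing speed and vanishes in the slow limit. We also obtain sub-Gaussian bounds for the log-weights of annealed importance sampling. The proof tests the Fokker--Planck equation with the argument of a holomorphic function of time whose real part is $\sqrt{q_t/p_t}$.
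\end{abstract}

\noindent\textbf{Keywords:} Langevin diffusion, Fokker--Planck equation, entropy production, Carleson measures, sampling.

\section{Introduction}
Let $\pi_t=p_t\dd x$, $t\ge0$, be probability measures on $\R^d$ with $p_t=e^{-U_t}$. We study the stochastic differential equation
\begin{equation}\label{eq:sde}
 \mathrm dX_t=\big(\nabla\log p_t(X_t)+b_t(X_t)\big)\dd t+\sqrt2\dd W_t .
\end{equation}
For $b=0$ this is the annealed Langevin diffusion. The additional drift $b$ may represent, for instance, an error in the score. Throughout, $(\mu_t)_{t\ge0}$ is any weakly continuous family of probability measures which solves
\begin{equation}\label{eq:FP}
 \partial_t\mu_t=\Delta\mu_t+\nabla\cdot\big(\mu_t(\nabla U_t-b_t)\big)
\end{equation}
in the sense of distributions. The laws of a non-explosive solution of \eqref{eq:sde} form such a family. Our hypotheses are the following.

\begin{assumption}\label{ass}\
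\begin{itemize}
\item Local regularity: $U$ is continuous, and the weak gradient $\nabla U$ and the Borel field $b$ are bounded on compact subsets of $[0,\infty)\times\R^d$.
\item Half a time derivative: There is a locally Lipschitz $\Gamma:\R^d\to(0,\infty)$ such that
\begin{equation}\label{eq:half}
 \frac1{|J|}\int_J\int_J\frac{|U_r(x)-U_{r'}(x)|^2}{|r-r'|^2}\dd r\dd r'\le\Gamma(x)
\end{equation}
for all $x$ and all time intervals $J$ of length $|J|\le1/\Gamma(x)$.
\item Integrability: $\KL(\mu_0|\pi_0)<\infty$, and for all $0\le s<t<\infty$,
\[
 \cE(s,t):=\int_s^t\!\!\int\big(\Gamma+|\nabla\log\Gamma|^2\big)\dd\mu_r\dd r<\infty,\qquad
 \cB(s,t):=\int_s^t\!\!\int|b_r|^2\dd\mu_r\dd r<\infty .
\]
\end{itemize}
\end{assumption}

The first item is qualitative and enters none of our estimates. The second is a local form of the condition $\partial_t^{1/2}U(\cdot,x)\in\mathrm{BMO}$, see \cite{Str}. It holds whenever $|\partial_tU_t|\le\Gamma$. It also holds, with $\Gamma$ a multiple of $1+|x|^2$, if
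\[
 |U_t(x)-U_s(x)|\le K\big((1+|x|^2)|t-s|\big)^\alpha\qquad\text{for some }\alpha>\tfrac12 .
\]
So the path may be nowhere differentiable in time, and its increments may be unbounded in space.

By the local theory in \cite[Chapters 6 and 8]{BKRS}, a probability solution of \eqref{eq:FP} with locally bounded drift has a density $q_t$ which is continuous and strictly positive on $(0,\infty)\times\R^d$, with $\nabla q\in L^2_{\mathrm{loc}}$ there. We write
\[
 h=\frac qp,\qquad v=b-\nabla\log h,\qquad I(\mu_t|\pi_t)=\int|\nabla\log h_t|^2\dd\mu_t,\qquad \cI(s,t)=\int_s^tI(\mu_r|\pi_r)\dd r .
\]
Then \eqref{eq:FP} becomes the continuity equation $\partial_tq+\nabla\cdot(qv)=0$. Unless stated otherwise, $C$ denotes absolute constants. In particular, they do not depend on $d$.

\section{Main results}
Differentiating under the integral and integrating by parts, one formally obtains
\begin{equation}\label{eq:formal}
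 \frac{\mathrm d}{\mathrm dt}\KL(\mu_t|\pi_t)=-I(\mu_t|\pi_t)+\int b_t\cdot\nabla\log h_t\dd\mu_t+\int\partial_tU_t\dd\mu_t .
\end{equation}
This formula underlies the convergence results in \cite{VW,CKSV}. For $b=0$ it was justified by Habring \cite{Hab} and by Habring and Zach \cite[Lemma 4.2]{HZ}. In the formulation of \cite{HZ}, the hypotheses are that $\nabla U_t$ is uniformly Lipschitz and dissipative and that $|\partial_tU_t|\le c(1+|x|^2)$. Other analyses also use a full time derivative, either of the potential \cite{XZZ} or of the curve $\pi_t$ in Wasserstein space \cite{GTC,NBLV}. Piecewise constant targets are treated in \cite{XZZ} by charging each update separately.

We determine how much time regularity the balance \eqref{eq:formal} needs. Theorem~\ref{thm:main} shows that half a derivative suffices, and Theorem~\ref{thm:sharp} that this is exact. Theorem~\ref{thm:work} and Corollary~\ref{cor} give the consequences for annealing. The question is analogous to Onsager's question on energy conservation for the Euler equations, \textit{cf.}~\cite{CET}.

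The last term of \eqref{eq:formal} is the rate of work done by the target. To define the work without a derivative, fix $0<s<t$, let $U^n$ be the piecewise linear interpolation of $U$ in time at $n+1$ equidistant points of $[s,t]$, and put
\[
 \cW_n(s,t)=\int_s^t\!\!\int\partial_rU^n_r\dd\mu_r\dd r .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the function $t\mapsto\KL(\mu_t|\pi_t)$ is finite and continuous on $[0,\infty)$. For $0\le s<t$, with $\cI,\cB,\cE$ evaluated at $(s,t)$,
\begin{equation}\label{eq:apriori}
 \KL(\mu_t|\pi_t)+\tfrac14\cI\le\KL(\mu_s|\pi_s)+\tfrac12\cB+C\big(\cE+\sqrt{\cE}\big).
\end{equation}
For $0<s<t$ the limit $\cW(s,t)=\lim_n\cW_n(s,t)$ exists, and
\begin{equation}\label{eq:balance}
 \KL(\mu_t|\pi_t)-\KL(\mu_s|\pi_s)=-\cI(s,t)+\int_s^t\!\!\int b_r\cdot\nabla\log h_r\dd\mu_r\dd r+\cW(s,t).
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:error}
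 |\cW-\cW_n|\le C\sqrt{\cE\,(\cI+\cB+\cE)} .
\end{equation}
\end{theorem}

By continuity, \eqref{eq:balance} extends to $s=0$ with $\cW(0,t):=\lim_{s\downarrow0}\cW(s,t)$. If $|\partial_tU_t|\le\Gamma$, dominated convergence gives $\cW=\iint\partial_rU_r\dd\mu_r\dd r$, and \eqref{eq:formal} follows for almost every $t$. Dissipativity propagates second moments. Hence the choice $\Gamma=c(1+|x|^2)$ recovers the formula of \cite{Hab,HZ} for initial laws with finite divergence and second moment.

Testing a linear parabolic equation with the Hilbert transform in time of its solution yields half a time derivative. This idea is due to Kaplan \cite{Kap}. Conditions like \eqref{eq:half} appear in the theory of time-varying domains \cite{LS,LM} and of maximal regularity \cite{AE,DZ}. These are $L^2$ methods, whereas the entropy controls only $\nabla\sqrt h$, and $\sqrt h$ does not solve a linear equation. The new ingredient below is a bounded nonlinear replacement for Kaplan's test function, namely $\arg(u+i\tilde u)$, where $u$ is a truncation of $\sqrt h$ and $\tilde u$ is its conjugate function in time. The use of space-time mollification and spatial cutoffs follows \cite{Hab}.

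\begin{proof}
We first prove two estimates for functions of time alone. We then apply them for each fixed $x$.

\paragraph{Functions with half a derivative}
For a continuous function $V$ on an interval, let
\[
 [V]^2=\sup_J\frac1{|J|}\int_J\int_J\frac{|V(r)-V(r')|^2}{|r-r'|^2}\dd r\dd r',
\]
where $J$ ranges over subintervals. On $\T=\R/2\pi\mathbb Z$ we take intervals of length at most $2\pi$. The mean square oscillation of $V$ on $J$ is at most $[V]^2|J|$. Comparing averages over successively halved intervals therefore gives
\begin{equation}\label{eq:holder}
 |V(r)-V(r')|\le C[V]\,|r-r'|^{1/2}.
\end{equation}
The integral of $|r-r'|^{-1}$ over a product of two disjoint subintervals of $J$ is at most $C|J|$. Together with \eqref{eq:holder}, this gives a gluing property: the seminorm of a continuous function on $\T$ is at most $C$ times the larger of its seminorms on $[0,\pi]$ and $[\pi,2\pi]$.

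We identify functions on $\T$ with their harmonic extensions to the unit disc $\D$. We claim that every $f$ in the Hardy space $H^2(\D)$ satisfies
\begin{equation}\label{eq:carleson}
 \int_\D|f|^2|\nabla V|^2\le C[V]^2\int_\T|f|^2 .
\end{equation}
By Carleson's embedding theorem \cite[Chapter II]{Gar}, it suffices to show that $|\nabla V|^2$ has integral at most $C[V]^2|J|$ over the box $\{(1-y)e^{i\theta}:\theta\in J,\ 0<y\le|J|\}$ whenever $|J|\le1$. The gradient bound for the Poisson kernel and the Cauchy--Schwarz inequality give
\[
 |\nabla V((1-y)e^{i\theta})|^2\le C\Big(\int_{-\pi}^\pi\frac{|V(\theta+\rho)-V(\theta)|}{(y+|\rho|)^2}\dd\rho\Big)^2
 \le\frac C{\sqrt y}\int_{-\pi}^\pi\frac{|V(\theta+\rho)-V(\theta)|^2}{(y+|\rho|)^{5/2}}\dd\rho .
\]
Now $\int_0^{|J|}y^{-1/2}(y+|\rho|)^{-5/2}\dd y\le C\min\{\rho^{-2},|J|^{1/2}|\rho|^{-5/2}\}$. The claim follows from the definition of $[V]$ for $|\rho|\le|J|$, and from \eqref{eq:holder} for $|\rho|>|J|$.

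\paragraph{An inequality on the circle}
Let $\eps\ge0$ and let $u,P,V$ be Lipschitz functions on $\T$ with
\[
 u>0,\qquad \eps u^2\le1,\qquad c_0^{-1}\le P\le c_0,\qquad [P]^2,\,[V]^2\le\kappa,
\]
where $c_0$ is an absolute constant. Let $f=u+i\tilde u$ be holomorphic in $\D$ with $\tilde u(0)=0$. Since $u>0$, the function $\Theta=\arg f$ takes values in $(-\pi/2,\pi/2)$. Put
\[
 S=-\int_\T\Theta\,\big(\mathrm d(Pu^2)-\eps u^4\dd P\big),\qquad m=\kappa\int_\T u^2 .
\]
We claim that
\begin{equation}\label{eq:circle}
 \Big|\int_\T Pu^2\dd V\Big|\le aS+C(a+a^{-1})\,m\qquad\text{for all }a>0 .
\end{equation}
The restrictions of $f,P,V$ to circles of radius $\varrho\uparrow1$ converge in $W^{1,2}(\T)$, so Stokes' theorem applies. It gives
\begin{align*}
 S&=\int_\D 2Pu\dd u\wedge\mathrm d\Theta+u^2\dd P\wedge\mathrm d\Theta+\eps\dd(\Theta u^4)\wedge\mathrm dP,\\
 \int_\T Pu^2\dd V&=\int_\D2Pu\dd u\wedge\mathrm dV+u^2\dd P\wedge\mathrm dV .
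\end{align*}
By the Cauchy--Riemann equations, $|\nabla u|=|f'|$ and $|\nabla\Theta|=|f'|/|f|$, and $\mathrm du\wedge\mathrm d\Theta$ is $u|f'|^2/|f|^2$ times the area form. The first term of $S$ is thus at least $2N^2/c_0$, where
\[
 N^2=\int_\D\frac{u^2|f'|^2}{|f|^2}.
\]
In $\D$ we have $u\le|f|$ and, by the maximum principle, $\eps u^2\le1$. So the other two integrands in $S$ are bounded by
\[
 Cu|f'||\nabla P|=C\,\frac{u|f'|}{|f|}\cdot|f||\nabla P| .
\]
We apply the Cauchy--Schwarz inequality, \eqref{eq:carleson} and $\int_\T|f|^2\le2\int_\T u^2$. Treating the second identity in the same way, we find
\[
 S\ge\frac2{c_0}N^2-CN\sqrt m,\qquad \Big|\int_\T Pu^2\dd V\Big|\le CN\sqrt m+Cm .
\]
Young's inequality gives $N^2/c_0\le S+Cm$ and $CN\sqrt m\le aN^2/c_0+Cm/a$. This proves \eqref{eq:circle}.

\paragraph{The local work}
Fix $0<s<t$ and write $\av F=\int_s^t\!\int F\dd\mu_r\dd r$. From now on $\nabla$ is again the gradient in $x$. For $\eps\in[0,1]$ set
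\[
 G(h)=\frac h{1+\eps h},\qquad \Phi(h)=h\log G(h),\qquad g=G'(h)\big(|\nabla\log h|^2+|v|^2\big).
\]
Direct computation shows
\begin{equation}\label{eq:G}
 h\Phi'-\Phi=G,\qquad h\Phi''=G'\le1,\qquad hG'=G-\eps G^2,\qquad h|G''|\le2G' .
\end{equation}
For a compactly supported Lipschitz function $\eta=\eta(x)$ define
\begin{equation}\label{eq:localwork}
 A^\eps_\eta=\Big[\int\eta\,p_r\Phi(h_r)\dd x\Big]_{r=s}^{r=t}-\av{v\cdot\nabla(\eta\Phi'(h))},\qquad
 L^\eps_{\eta,n}=\int_s^t\!\!\int\eta\,pG(h)\,\partial_rU^n\dd x\dd r .
\end{equation}
Both are linear in $\eta$, and $A^\eps_\eta$ is additive with respect to the time interval. If $q$, $v$ and $U$ are smooth, then $\partial_r(p\Phi(h))=\Phi'(h)\partial_rq+pG(h)\partial_rU$, and the continuity equation gives
\begin{equation}\label{eq:smoothwork}
 A^\eps_\eta=\int_s^t\!\!\int\eta\,pG(h)\,\partial_rU\dd x\dd r .
\end{equation}

Let $\eta=\zeta^2$ with $\zeta$ Lipschitz and compactly supported. Suppose that $\gamma(t-s)\le1$ and that $[U(\cdot,x)]^2\le\gamma$ on $[s,t]$ for all $x$ in a neighborhood of the support of $\zeta$. We show that, for all $a>0$,
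\begin{equation}\label{eq:local}
 |A^\eps_\eta-L^\eps_{\eta,1}|\le Ca\av{\eta g+|\nabla\zeta|^2}+C(a+a^{-1})\gamma\av\eta .
\end{equation}

The argument uses only the continuity equation, so we may reduce to smooth data. Indeed, mollify $q$ and $qv$ in space and time, and likewise the even periodic extension in time of $U|_{[s,t]}$. This preserves the continuity equation. By gluing and Jensen's inequality, it also preserves the bound on $[U(\cdot,x)]^2$ up to a factor $C$. On $[s,t]\times\operatorname{supp}\zeta$ the mollifications of $q$ and $U$ converge uniformly, those of $\nabla q$, $\nabla U$ and $qv$ converge in $L^2$, and $q$ is bounded away from zero. Hence both sides of \eqref{eq:local} converge.

Now fix $x\in\operatorname{supp}\zeta$. Map $[s,t]$ affinely onto $[0,\pi]$ and extend $q,p,h$ evenly to $\T$. Put $u=\sqrt{G(h)}$ and $P=p/p_s$. Let $V=U-U_s$ on $[0,\pi]$, and let $V$ return affinely to $0$ on $[\pi,2\pi]$. By \eqref{eq:holder} we have $|U-U_s|\le C\sqrt{\gamma(t-s)}\le C$. By gluing, the hypotheses of \eqref{eq:circle} hold with $\kappa=C\gamma(t-s)$. The function $\Theta$ is odd, and $\mathrm d(Pu^2)-\eps u^4\dd P=G'(h)\dd(Ph)$ by \eqref{eq:G}. Therefore
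\[
 p_s\int_\T Pu^2\dd V=\int_s^tpG(h)\,\partial_r(U-U^1)\dd r,\qquad
 p_sS=-2\int_s^t\Theta\,G'(h)\,\partial_rq\dd r,\qquad
 p_sm\le C\gamma\int_s^tq\dd r .
\]
Multiply \eqref{eq:circle} by $\eta p_s$ and integrate in $x$. In view of \eqref{eq:smoothwork}, it remains to estimate
\[
 \int\eta p_sS\dd x=-2\av{v\cdot\nabla(\eta\,G'(h)\,\Theta)}\le C\av{\eta g+|\nabla\zeta|^2+\eta G'(h)|\nabla\Theta|^2},
\]
where we used $|\Theta|\le\pi/2$ and \eqref{eq:G}. For the last term, observe that
\[
 qG'(h)|\nabla\Theta|^2\le pu^2\frac{|\nabla f|^2}{|f|^2}\le p\big(|\nabla u|^2+|\nabla\tilde u|^2\big).
\]
Conjugation in time commutes with $\nabla$ and is a contraction on $L^2(\T)$, and $p$ is comparable to $p_s$. The time integral of the right-hand side is thus at most $C\int_s^tp|\nabla u|^2\dd r$. Finally, $4p|\nabla u|^2\le qG'(h)|\nabla\log h|^2$. This proves \eqref{eq:local}.

\paragraph{Summation over the levels of $\Gamma$}
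Let $\Lambda=\Gamma+|\nabla\log\Gamma|^2$. We claim that for all $0<s<t$, $n\ge1$, $a>0$ and every compactly supported Lipschitz $\zeta$, with $\eta=\zeta^2$,
\begin{equation}\label{eq:global}
 |A^\eps_\eta-L^\eps_{\eta,n}|\le Ca\av{\eta g+|\nabla\zeta|^2}+C(a+a^{-1})\av{\eta\Lambda}.
\end{equation}
By additivity it suffices to treat $n=1$. Fix $\phi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\phi(\cdot-k)^2=1$, and put $\zeta_k=\zeta\,\phi(\log\Gamma-k)$ and $\gamma_k=e^{k+1}$. Only finitely many $\zeta_k$ are nonzero, and $\Gamma\le\gamma_k\le e^2\Gamma$ near the support of $\zeta_k$. Moreover,
\[
 \sum_k\zeta_k^2=\eta,\qquad\sum_k|\nabla\zeta_k|^2\le C\big(|\nabla\zeta|^2+\eta|\nabla\log\Gamma|^2\big).
\]
If $\gamma_k(t-s)\le1$, we apply \eqref{eq:local} to $\zeta_k$ with $\gamma=\gamma_k$. Otherwise we apply it on each of $n_k$ equal subintervals whose length lies in $[1/(2\gamma_k),1/\gamma_k]$. In that case \eqref{eq:holder} bounds the slopes of $U^{n_k}$, and hence of $U^1$, by $C\gamma_k$ on the support of $\zeta_k$. Replacing $L^\eps_{\zeta_k^2,n_k}$ by $L^\eps_{\zeta_k^2,1}$ thus costs at most $C\gamma_k\av{\zeta_k^2}$. Summing over $k$ gives \eqref{eq:global}.

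The same use of \eqref{eq:holder} shows $|\partial_rU^n|\le C\big(\Gamma+\sqrt{n\Gamma/(t-s)}\big)$. Hence $\cW_n$ is well defined, and for $0\le\eta\le1$,
\begin{equation}\label{eq:L1}
 |L^\eps_{\eta,1}|+|\cW_1|\le C\big(\cE+\sqrt\cE\big).
\end{equation}

\paragraph{Finiteness of the dissipation}
Let $\eps>0$ and $\eta=\zeta_R^2$, where $\zeta_R(x)=\min\{1,(2-|x|/R)_+\}$. Since $b=v+\nabla\log h$, definition \eqref{eq:localwork} reads
\begin{equation}\label{eq:expand}
 A^\eps_\eta=\Big[\int\eta\,p\Phi(h)\dd x\Big]_s^t+\tfrac12\av{\eta g}-\tfrac12\av{\eta G'(h)|b|^2}-\av{\Phi'(h)\,v\cdot\nabla\eta}.
\end{equation}
With $y=\eps h$ we have $\Phi'(h)+\log\eps=\log\frac y{1+y}+\frac1{1+y}$. This is $O(|\log y|)$ as $y\to0$ and $O(y^{-2})$ as $y\to\infty$, so that $h(\Phi'(h)+\log\eps)^2\le C\eps^{-1}G'(h)$. We use the Cauchy--Schwarz inequality, $\int p_r\dd x=1$ and $\av{v\cdot\nabla\eta}=\int\eta\dd(\mu_t-\mu_s)$ to obtain
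\begin{equation}\label{eq:boundary}
 |\av{\Phi'(h)\,v\cdot\nabla\eta}|\le\frac CR\sqrt{\frac{t\av{\eta g}}\eps}+|\log\eps|\,\Big|\int\eta\dd(\mu_t-\mu_s)\Big| .
\end{equation}
The last term tends to zero as $R\to\infty$, because $\mu_s$ and $\mu_t$ have the same mass.

Combine \eqref{eq:global}--\eqref{eq:boundary}, with $a$ a small absolute constant. The quantity $\av{\eta g}$ is finite by local regularity and can be absorbed. Put $E_\eps(r)=\int p_r\Phi(h_r)\dd x$, which is finite since $|\Phi(h)|\le C_\eps(1+h)$. Letting $R\to\infty$ we arrive at
\begin{equation}\label{eq:epsbound}
 E_\eps(t)+\tfrac14\av g\le E_\eps(s)+\tfrac12\cB+C\big(\cE+\sqrt\cE\big).
\end{equation}

This inequality extends to $s=0$. For $\eta\in C_c^\infty(\R^d)$, the measure $\eta\mu_r$ solves the heat equation with a source $\nabla\cdot F_r+F_r'$, where $F_r,F'_r$ are bounded in total variation for $r\le1$. Duhamel's formula gives $\|\eta q_s-e^{s\Delta}(\eta q_0)\|_{L^1}=O(\sqrt s)$. Thus $q_s\to q_0$ in $L^1_{\mathrm{loc}}$, and then in $L^1$, since all masses equal one. Also $p_s\to p_0$ in $L^1$. The function $(q,p)\mapsto p\Phi(q/p)$ is continuous with linear growth, so $E_\eps(s)\to E_\eps(0)$.

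As $\eps\downarrow0$ we have $E_\eps(r)\uparrow\KL(\mu_r|\pi_r)$ and $G'(h)\uparrow1$. Monotone convergence turns \eqref{eq:epsbound} into \eqref{eq:apriori}. In particular, $\KL(\mu_t|\pi_t)$ and $\cI(0,t)$ are finite.

\paragraph{Convergence of the work}
Let $0<s<t$. We may now \emph{define} $\cW$ by \eqref{eq:balance}, and we have to show that $\cW_n\to\cW$. By \eqref{eq:exp} below, the cutoff and the truncation can be removed: it follows from \eqref{eq:expand}, \eqref{eq:boundary} and dominated convergence that
\begin{equation}\label{eq:exp}
 \lim_{\eps\downarrow0}\lim_{R\to\infty}A^\eps_{\zeta_R^2}=\cW,\qquad \lim_{\eps\downarrow0}\lim_{R\to\infty}L^\eps_{\zeta_R^2,n}=\cW_n .
\end{equation}
Taking these limits in \eqref{eq:global} and optimizing in $a$ proves \eqref{eq:error}.

Next choose Lipschitz functions with $\xi^2+\bar\xi^2=1$ and gradients at most $C/\rho$, where $\xi$ has compact support and $\xi=1$ for $|x|\le\rho$. Apply \eqref{eq:global} with $a=1$ and $\zeta=\bar\xi\zeta_R$. For large $R$ we have $\zeta^2=\zeta_R^2-\xi^2$, so \eqref{eq:exp} yields
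\[
 \big|(\cW-\cW_n)-(A^0_{\xi^2}-L^0_{\xi^2,n})\big|\le C\av{\mathbf 1_{\{|x|>\rho\}}(|\nabla\log h|^2+|b|^2+\Lambda)}+\frac{Ct}{\rho^2}.
\]
The right-hand side does not depend on $n$ and tends to zero as $\rho\to\infty$. It thus suffices to prove $L^0_{\eta,n}\to A^0_\eta$ for $\eta=\xi^2$. We have
\[
 L^0_{\eta,n}=\Big[\int\eta qU\dd x\Big]_s^t-\av{v\cdot\nabla(\eta U^n)},\qquad
 A^0_{\eta}=\Big[\int\eta qU\dd x\Big]_s^t-\av{v\cdot\nabla(\eta U)} .
\]
The first identity is the continuity equation tested with $\eta U^n$. The second follows from \eqref{eq:smoothwork} for smooth data, and in general by the mollification above. Now $\eta U^n\to\eta U$ uniformly with bounded gradients, so the gradients converge weakly in $L^2$. Since $qv\in L^2_{\mathrm{loc}}$, the convergence follows.

Finally, \eqref{eq:error} and \eqref{eq:L1} show that $\cW(s,t)\to0$ as $t-s\to0$ within bounded time intervals. This gives continuity of the divergence on $(0,\infty)$. Continuity at $0$ follows from \eqref{eq:apriori} and the lower semicontinuity of $\KL$.
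\end{proof}

We turn to sharpness. By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We set $\Omega(\delta)=\int_0^\delta\omega(r)^2r^{-2}\dd r$ and consider paths with
\begin{equation}\label{eq:modulus}
 |\log p_t(x)-\log p_s(x)|\le\omega(|t-s|),\qquad s,t\ge0,\ x\in\R^d .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\omega$ be a modulus and let $b=0$.
\begin{enumerate}
\item[(a)] Suppose $\Omega(1)<\infty$. If a path has the local regularity of Assumption~\ref{ass} and satisfies \eqref{eq:modulus}, and if $\KL(\mu_0|\pi_0)<\infty$, then $\cI(0,t)<\infty$ for all $t$ and \eqref{eq:balance} holds.
\item[(b)] Suppose $\Omega(1)=\infty$ and let $\eps>0$. There is a path on $\R$ which satisfies \eqref{eq:modulus}, has a score that is $C^\infty$ in $(t,x)$, and stays within a factor $e^{\pm\eps}$ of the standard Gaussian density, with the following property. The diffusion \eqref{eq:sde} does not explode, and for a suitable initial law its marginals satisfy
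\[
 \KL(\mu_t|\pi_t)\le\eps\quad\text{and}\quad I(\mu_t|\pi_t)=\infty\qquad\text{for every }t\ge0 .
\]
\end{enumerate}
\end{theorem}

So the balance holds for $\alpha$-H\"older paths if $\alpha>1/2$ and breaks down for $\alpha=1/2$. For $\omega(r)\asymp\sqrt r\,|\log r|^{-\beta}$ near zero, it is guaranteed exactly when $\beta>1/2$. Taking products with a Gaussian gives examples in every dimension. The same square Dini condition governs parabolic measure in time-varying domains \cite{LS}, and the exponent $1/2$ is also critical for maximal regularity \cite{Fac}.

\begin{proof}
Part (a) is Theorem~\ref{thm:main} with the constant $\Gamma=\max\{1,2\Omega(1)\}$. For (b) we prescribe the solution as a superposition of small waves and compute the target from it. In this proof $C$ may depend on $\omega$.

\paragraph{Choice of the scales}
We use a standard discretization of a modulus, going back to Oskolkov. The quotient $\omega(r)/r$ is nonincreasing, and it is unbounded because $\Omega(1)=\infty$. Let $r_0=1$ and $w_k=\omega(r_k)$, where $r_{k+1}$ is the largest number such that
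\begin{equation}\label{eq:scales}
 w_{k+1}\le\frac{w_k}2\qquad\text{and}\qquad\frac{w_{k+1}}{r_{k+1}}\ge\frac{2w_k}{r_k}.
\end{equation}
Then $r_{k+1}\le r_k/4$, and one of the two inequalities is an equality. Accordingly, $\int_{r_{k+1}}^{r_k}\omega(r)^2r^{-2}\dd r$ is at most $4w_{k+1}^2/r_{k+1}$ or at most $4w_k^2/r_k$. Hence $\sum_kw_k^2/r_k=\infty$. Put
\[
 \ell_k=\sqrt{r_k}\le2^{-k},\qquad\delta_k=\min\{w_k,\ell_k\},\qquad a_k=\delta_k/\ell_k\le1 .
\]
Then $\sum_ka_k^2=\infty$. For a large $k_0\ge1$, split $\{k\ge k_0\}$ into consecutive finite blocks $\mathcal K_1,\mathcal K_2,\dots$ with $\sum_{k\in\mathcal K_n}a_k^2\ge e^{(2n+1)^2}$. Note that $k\in\mathcal K_n$ implies $n\le k$.

\paragraph{The solution and its target}
Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For small $\sigma>0$ define
\[
 \psi_k(t,z)=\sigma\delta_k\ell_k\,\chi(z-2n)\sin\Big(\frac z{\ell_k}+\frac t{r_k}\Big)\quad(k\in\mathcal K_n),\qquad\psi=\sum_{k\ge k_0}\psi_k .
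\]
The sum is locally finite, and $|\partial_z\psi|\le C\sigma\le1/2$. So $z\mapsto z+\psi(t,z)$ is a diffeomorphism which preserves each cell $[2n,2n+1]$. Let $\mu_t$ be the image of the standard Gaussian law under this map. Define the potential, for now without normalization, by $U_t(z+\psi(t,z))=\hat U(t,z)$, where
\begin{equation}\label{eq:Uhat}
 \hat U(t,z)=\frac{z^2}2+\log(1+\partial_z\psi)-\int_0^z\partial_t\psi\,(1+\partial_z\psi)\dd z' .
\end{equation}
At $x=z+\psi(t,z)$ we have $\log q_t(x)=-z^2/2-\log(1+\partial_z\psi)-\frac12\log2\pi$. It follows that
\begin{equation}\label{eq:velocity}
 -\partial_x(\log q_t+U_t)(x)=\partial_t\psi(t,z).
\end{equation}
The right-hand side is the velocity which transports $\mu_t$. Hence $\mu_t$ is a smooth solution of \eqref{eq:FP}.

\paragraph{The modulus of continuity}
Let $\psi^K=\sum_{k\le K}\psi_k$, and let $\hat U^K$ and $U^K$ be the potentials built from $\psi^K$, so that $U^{k_0-1}=x^2/2$. For $k\ne l$ we have $|\ell_k^{-1}\pm\ell_l^{-1}|\ge1/(2\ell_{\max\{k,l\}})$. One integration by parts therefore gives
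\[
 \Big|\int_0^z\partial_t\psi_k\Big|\le C\sigma\delta_k,\qquad
 \Big|\int_0^z\partial_t\psi_k\,\partial_z\psi_l\Big|\le C\sigma^2a_k\delta_l\,\ell_{\max\{k,l\}}\le C\sigma^2\delta_k\delta_l .
\]
For $k=l$ the second integral is trivially at most $C\sigma^2\delta_k$. The time derivatives obey the same bounds multiplied by $C/r_k$ and $C/r_{\max\{k,l\}}$, respectively. Using $\sum_k\delta_k\le2$ and \eqref{eq:scales}, we get
\[
 |\hat U^K-\hat U^{K-1}|\le C\sigma\delta_K,\qquad|\partial_t\hat U^K|\le C\sigma\sum_{k\le K}\frac{\delta_k}{r_k}\le C\sigma\frac{w_K}{r_K}.
\]

We now return to the variable $x$. The function $\psi^K$ vanishes outside $[0,2K+1]$. On this interval $|\partial_t\psi^K|+|\partial_z^2\psi^K|\le C\sigma K$, and hence $|\partial_z\hat U^K|\le CK$. The preimages of a point $x$ under $z+\psi^K$ and $z+\psi^{K-1}$ differ by at most $C\sigma\delta_K\ell_K$. Moreover,
\[
 \partial_tU^K=\partial_t\hat U^K-\frac{\partial_z\hat U^K\,\partial_t\psi^K}{1+\partial_z\psi^K}.
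\]
Since $K\ell_K\le1$ and $K^2\le C2^K\le Cw_K/r_K$, it follows that
\[
 |U^K-U^{K-1}|\le C\sigma w_K,\qquad|\partial_tU^K|\le C\sigma w_K/r_K .
\]
In particular, $|U_t(x)-x^2/2|\le C\sigma w_{k_0}$. If $r=|t-s|\in(r_{K+1},r_K]$ with $K\ge k_0$, then
\[
 |U_t-U_s|\le C\sigma\big(rw_K/r_K+w_{K+1}\big)\le C\sigma\,\omega(r).
\]
For $r>r_{k_0}$ the same conclusion follows from $w_{k_0}\le\omega(r)$. Normalizing $e^{-U_t}$ at most doubles these bounds. The integral in \eqref{eq:Uhat} is at most $C\sigma$ in absolute value, so also $|\log h|\le C\sigma$. For small $\sigma$ we obtain \eqref{eq:modulus}, the comparison with the Gaussian density, and $\KL(\mu_t|\pi_t)\le\eps$.

\paragraph{The Fisher information}
By \eqref{eq:velocity}, $I(\mu_t|\pi_t)=(2\pi)^{-1/2}\int(\partial_t\psi)^2e^{-z^2/2}\dd z$. On the $n$-th cell, expand the square and integrate the oscillating terms by parts. Since $\ell_{\max\{k,l\}}\le2^{-(k+l)/2}$, we find for every $t$
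\[
 \sigma^{-2}\int_{2n}^{2n+1}(\partial_t\psi)^2\dd z\ge\frac12\sum_{k\in\mathcal K_n}a_k^2-C\sum_{k,l\in\mathcal K_n}a_ka_l2^{-(k+l)/2}\ge\Big(\frac12-C2^{-k_0}\Big)\sum_{k\in\mathcal K_n}a_k^2 .
\]
For large $k_0$ this is at least $\frac14e^{(2n+1)^2}$. Hence $I(\mu_t|\pi_t)=\infty$.

\paragraph{Identification with the diffusion}
Outside the cells the drift equals $-x$. To cross one of the remaining unit intervals in the outward direction, the diffusion therefore needs an increment of $\sqrt2W$ of size at least one. Explosion would require infinitely many such increments on disjoint subintervals of a bounded time interval, which contradicts the continuity of $W$. Finally, let $X_0\sim\mu_0$. By the maximum principle, $q_t$ dominates the density of $X_t$ killed upon leaving any bounded interval. So $\mu_t$ dominates the law of $X_t$, and the two probability measures coincide.
\end{proof}

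If $\Gamma$ is constant, the number $\Gamma T$ does not change when the path on $[0,T]$ is traversed at a different speed. The next theorem shows that this number controls the entropy production and also the fluctuations of the work. A spectral gap, if available, restricts the time scales on which \eqref{eq:half} is needed. The choice $\lambda=0$ is always allowed.

\begin{theorem}\label{thm:work}
Let $\Gamma>0$ and $\lambda\ge0$ be constants, and let the local regularity of Assumption~\ref{ass} hold. Suppose that $\lambda\Var_{\pi_t}(f)\le\int|\nabla f|^2\dd\pi_t$ for all $t$ and all $f\in W^{1,2}_{\mathrm{loc}}\cap L^2(\pi_t)$. Suppose also that \eqref{eq:half} holds for all $x$ and all $|J|\le1/\max\{\Gamma,\lambda\}$.
\begin{enumerate}
\item[(a)] If $H:=\KL(\mu_0|\pi_0)+\frac14\cB(0,T)$ is finite for every $T$, then
\[
 \sup_{t\le T}\KL(\mu_t|\pi_t)+\cI(0,T)\le C(H+\Gamma T),\qquad|\cW(0,T)|\le C\big(\sqrt{H\Gamma T}+\Gamma T\big).
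\]
\item[(b)] Let $X$ be a non-explosive solution of \eqref{eq:sde} with $b=0$ and $X_0\sim\pi_0$. If $\partial_tU$ is continuous and bounded, then
\[
 \log\mathbb E\exp\Big(\beta\int_0^T\partial_tU_t(X_t)\dd t\Big)\le C(|\beta|+\beta^2)\,\Gamma T\qquad\text{for all }\beta\in\R .
\]
\end{enumerate}
\end{theorem}

The derivative in (b) is assumed only qualitatively, and its size does not enter the bound. The variable $\exp(-\int_0^T\partial_tU_t(X_t)\dd t)$ is the normalized weight of annealed importance sampling \cite{Jar,Nea}. Its second moment is thus at most $e^{C\Gamma T}$, however slowly the dynamics mixes.

\begin{proof}
In (a), Assumption~\ref{ass} holds with $\max\{\Gamma,\lambda\}$ in place of $\Gamma$. By Theorem~\ref{thm:main}, $Y:=\sup_{t\le T}\KL(\mu_t|\pi_t)+\cI(0,T)$ is finite. Write $\cB=\cB(0,T)$.

\paragraph{The mean work}
Let $0<s<t\le T$ and $\ell=(t-s)/n$. Suppose that $\Gamma\ell\le1$ and that \eqref{eq:half} holds for $|J|\le\ell$. Sum \eqref{eq:local} with $\gamma=\Gamma$ over the $n$ subintervals and use \eqref{eq:exp}. This gives \eqref{eq:error} with $\Gamma(t-s)$ in place of $\cE$.

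For $r,r'$ in the same subinterval, \eqref{eq:holder} bounds $\varphi=U_{r'}-U_r$ by $C\sqrt{\Gamma\ell}$. Since $\int e^{-\varphi}\dd\pi_r=1$, we have
\[
 0\le\int\varphi\dd\pi_r=\int(e^{-\varphi}-1+\varphi)\dd\pi_r\le C\Gamma\ell .
\]
Consequently $|\partial_rU^n_r|\le C\sqrt{\Gamma/\ell}$ and $|\int\partial_rU_r^n\dd\pi_r|\le C\Gamma$. These two bounds control $\cW_n$, and we obtain
\begin{equation}\label{eq:mean}
 |\cW(s,t)|\le C\sqrt{\Gamma T(Y+\cB+\Gamma T)}+C\sqrt{\Gamma/\ell}\int_s^t\|q_r-p_r\|_{L^1}\dd r .
\end{equation}

Take $n=\lceil(t-s)\max\{\Gamma,\lambda\}\rceil$. If $n=1$, Pinsker's inequality bounds the last term by $C\sqrt{\Gamma TY}$. If $n\ge2$ and $\Gamma\ge\lambda$, then $\ell\ge1/(2\Gamma)$ and the last term is at most $C\Gamma T$. In the remaining case $\ell\ge1/(2\lambda)$, and
\[
 \|q_r-p_r\|_{L^1}^2\le4\int(\sqrt{h_r}-1)^2\dd\pi_r\le8\Var_{\pi_r}(\sqrt{h_r})\le\frac2\lambda I(\mu_r|\pi_r)
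\]
bounds it by $C\sqrt{\Gamma TY}$ again. So $|\cW(s,t)|\le C\sqrt{\Gamma T(Y+\cB+\Gamma T)}$ in all cases, and by continuity also for $s=0$. Inserting this into \eqref{eq:balance} and using Young's inequality gives $Y\le C(H+\Gamma T)$. Both claims in (a) follow.

\paragraph{Exponential moments}
We use the usual Doob transform. Let $\mathsf w=\int_0^T\partial_tU_t(X_t)\dd t$, let $\mathbb P$ be the law of $X$, and let $\mathrm d\mathbb P'=e^{\beta\mathsf w}\dd\mathbb P/\mathbb Ee^{\beta\mathsf w}$. The function
\[
 F(t,x)=\mathbb E\Big[\exp\Big(\beta\int_t^T\partial_rU_r(X_r)\dd r\Big)\Bigm|X_t=x\Big]
\]
is bounded above and away from zero. It solves $\partial_tF+\Delta F-\nabla U\cdot\nabla F+\beta(\partial_tU)F=0$ with $F(T,\cdot)=1$. By the local parabolic $L^p$ estimates, $b':=2\nabla\log F$ is locally bounded on $[0,T]\times\R^d$. We extend it by zero for $t>T$.

By It\^o's formula and Girsanov's theorem, $\mathbb P'$ is the law of a solution of \eqref{eq:sde} with additional drift $b'$. Its marginals $\mu'_t$ satisfy
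\[
 H':=\KL(\mathbb P'|\mathbb P)=\KL(\mu_0'|\pi_0)+\frac14\int_0^T\!\!\int|b'_t|^2\dd\mu'_t\dd t<\infty .
\]
The work associated with $(\mu'_t)$ is $\mathbb E'\mathsf w$. Part (a) therefore gives
\[
 \log\mathbb Ee^{\beta\mathsf w}=\beta\,\mathbb E'\mathsf w-H'\le C|\beta|\big(\sqrt{H'\Gamma T}+\Gamma T\big)-H'\le C(|\beta|+\beta^2)\Gamma T .\qedhere
\]
\end{proof}

Finally, we show that no dissipation survives in the limit of slow annealing above the threshold of Theorem~\ref{thm:sharp}.

\begin{corollary}\label{cor}
Let $(\bar\pi_\theta)_{\theta\in[0,1]}$ have the local regularity of Assumption~\ref{ass} and satisfy \eqref{eq:modulus} with $\Omega(1)<\infty$. Take $\pi_t=\bar\pi_{\min\{t/T,1\}}$, $b=0$ and $\mu_0=\pi_0$. Then the entropy production $\Sigma_T=\KL(\mu_T|\pi_T)+\cI(0,T)$ satisfies
\[
 \sup_{T>0}\Sigma_T\le C\,\Omega(1)\qquad\text{and}\qquad\lim_{T\to\infty}\Sigma_T=0 .
\]
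If the Poincar\'e inequality of Theorem~\ref{thm:work} holds with $\lambda>0$, then $\Sigma_T\le C\,\Omega(1/(\lambda T))$. For $\omega(r)=Kr^\alpha$ with $\alpha\in(1/2,1]$, this reads $\Sigma_T\le CK^2(\lambda T)^{1-2\alpha}/(2\alpha-1)$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:half} holds with $\Gamma=2\Omega(\delta)/T$ for $|J|\le\delta T$. The increments of $U$ never exceed $\omega(1)$, and $\omega(1)^2\le\Omega(1)$ by concavity. So \eqref{eq:half} also holds with $\Gamma=4\Omega(1)/T$ for all $J$. Both upper bounds now follow from Theorem~\ref{thm:work}(a), and so does $Y\le C\Omega(1)$.

In particular, $\int_0^1I(\mu_{\theta T}|\bar\pi_\theta)\dd\theta\le C\Omega(1)/T$. Every sequence $T\to\infty$ thus has a subsequence along which $I(\mu_{\theta T}|\bar\pi_\theta)\to0$ for almost every $\theta$. Fix such a $\theta$. By Rellich's theorem, $\sqrt{h_{\theta T}}$ is precompact in $L^2_{\mathrm{loc}}$ and all its limit points are constant. The entropy bound makes $h_{\theta T}$ uniformly integrable with respect to $\bar\pi_\theta$. Hence the constant is one and $h_{\theta T}\to1$ in $L^1(\bar\pi_\theta)$. By dominated convergence,
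\[
 \frac1T\int_0^T\|q_r-p_r\|_{L^1}\dd r\to0 .
\]
For a fixed large $n$, apply \eqref{eq:mean} with $t=T$, $s\downarrow0$ and $\Gamma=2\Omega(1/n)/T$. Since $\Sigma_T=\cW(0,T)$, this gives $\limsup_{T\to\infty}\Sigma_T\le C\sqrt{\Omega(1/n)\Omega(1)}$. It remains to let $n\to\infty$.
\end{proof}

The rate $T^{1-2\alpha}$ cannot be improved uniformly over the H\"older class. For large $T$, insert $\psi=T^{-\alpha}\chi(z)(1-\cos t)$ into \eqref{eq:Uhat}. Then $\mu_0=\pi_0$ and
\[
 |U_t-U_s|\le CT^{-\alpha}\min\{1,|t-s|\}\le C|(t-s)/T|^\alpha .
\]
The targets are uniformly bounded perturbations of a Gaussian, so $\lambda$ is bounded below, while \eqref{eq:velocity} gives $\cI(0,T)\ge T^{1-2\alpha}/C$.

\begin{thebibliography}{99}
\bibitem{AE} P.~Auscher and M.~Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. \emph{Arch. Math.} 107 (2016).
\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.
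\bibitem{CKSV} O.~Chehab, A.~Korba, A.~Stromme, and A.~Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. \emph{ICLR}, 2025. arXiv:2410.09697.
\bibitem{CET} P.~Constantin, W.~E, and E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.} 165 (1994).
\bibitem{DZ} D.~Dier and R.~Zacher. Non-autonomous maximal regularity in Hilbert spaces. \emph{J. Evol. Equ.} 17 (2017).
\bibitem{Fac} S.~Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 34 (2017).
\bibitem{Gar} J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{GTC} W.~Guo, M.~Tao, and Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025. arXiv:2407.16936.
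\bibitem{Hab} A.~Habring. On the time derivative of the KL divergence for a generalized Langevin annealing scheme. arXiv preprint, November 2025.
\bibitem{HZ} A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. \emph{ICML}, 2026. arXiv:2601.22349.
\bibitem{Jar} C.~Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78 (1997).
\bibitem{Kap} S.~Kaplan. Abstract boundary value problems for linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 20 (1966).
\bibitem{LM} J.~L. Lewis and M.~A.~M. Murray. The method of layer potentials for the heat equation in time-varying domains. \emph{Mem. Amer. Math. Soc.} 114 (1995).
\bibitem{LS} J.~L. Lewis and J.~Silver. Parabolic measure and the Dirichlet problem for the heat equation in two dimensions. \emph{Indiana Univ. Math. J.} 37 (1988).
\bibitem{Nea} R.~M. Neal. Annealed importance sampling. \emph{Stat. Comput.} 11 (2001).
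\bibitem{NBLV} A.~Nitanda, D.~Bu, Y.~Lyu, and T.~Veeravalli. Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950, 2026.
\bibitem{Str} R.~S. Strichartz. Bounded mean oscillation and Sobolev spaces. \emph{Indiana Univ. Math. J.} 29 (1980).
\bibitem{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{XZZ} Y.~Xin, J.~Zhan, and Z.~Zhang. R\'enyi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577, 2026.
\end{thebibliography}

\end{document}
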